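# ON THE MEMORY REQUIRED BY DYNAMIC STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** This paper starts from a peculiarity of the dynamic Robbins–Monro method of V. Dupač [3]. Suppose that the root $\theta_n$ is a linear function of time, with both coefficients unknown. The method then follows it with mean square error $O(n^{-2/3})$, although it carries only *one* number from each step to the next. One would expect two to be needed, a position and a velocity. We ask how much memory is really needed to follow a family of trends, and what accuracy a given memory permits.

The rules of a procedure may depend on $n$. Only the data-dependent quantities carried from one step to the next count as memory. Our positive results hold under Dupač's conditions on the regression function and the errors. The negative ones hold already for a linear regression function with normal errors, and for almost every trend. For the polynomials of degree at most $r$ they are as follows.

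(a) If $2m>r$, a linear recursion with $m$ real registers follows every trend, with mean square error $O(n^{-\rho})$, where
$$\rho=\min\Big\{1,\ \frac{2(2m-r)}{2m+1}\Big\}.$$
Thus half as many registers as unknown coefficients, rounded up, are enough.

(b) If $2m\le r$, mean square convergence is impossible for every recursion that is piecewise rational in its $m$ registers, with bounded degree and a bounded number of pieces. If $2m>r$, the exponent in (a) cannot be improved by any recursion that is affine in the registers, however it depends on the observations. In particular, Dupač's exponent $\frac23$ is the best that one such register can give.

(c) With no restriction on the form of the recursion, mean square convergence can be achieved with $N_n$ memory states at time $n$ if and only if $N_n/n^{\lfloor (r+1)^2/4\rfloor}\to\infty$.

Sections 3, 4 and 5 prove these statements for sums of polynomials multiplied by harmonics of known frequencies. Section 6 treats the multidimensional case.

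Earlier extensions of Dupač's method use a known law of motion (Uosaki [13]), update the whole unknown trend (Ruppert [9], [10]), or extrapolate from stored iterates (Kamijima, Marumo and Takeda [6]). For time-invariant feedback, the internal model principle requires a copy of the whole system generating the trend; see Francis and Wonham [4] and, for optimization, Bianchin and Van Scoy [2]. Time-varying internal models are reduced in [14] by discarding unobservable parts, but our trends have none. The closest idea is that of confining a filter to the unstable and neutral directions of a system [5], [12]. Those directions are selected by Lyapunov exponents, which here are all zero, so that this criterion would retain every direction. Limited memory in static estimation is studied in [1] and [15]. I know of no earlier result of the type (a)–(c), apart from Dupač's case $r=m=1$ of (a).

Some of the tools are familiar. The method of Section 3 is discounted recursive least squares, applied to a deliberately incomplete model, and its tolerance of an unknown slope is the gain margin argument of linear-quadratic control [11]. Volume counts like ours occur in data-rate theorems [7], and lower bounds valid for almost every parameter in [8].

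Below, $K$ and $\kappa$ denote positive constants, independent of $n$ and $L$, which may change from line to line. The relation $A\asymp B$ means $\kappa B\le A\le KB$.

**2. Trends and procedures.** Let $z_1,\dots,z_q$ be distinct complex numbers of modulus one. Let $d_1,\dots,d_q$ be positive integers, the set of pairs $(z_i,d_i)$ being closed under conjugation. Let $V$ be the space of real sequences

$$\theta_n=\theta(n)=\sum_{i=1}^q z_i^nP_i(n),\qquad \deg P_i<d_i. \tag{1}$$

Its dimension is $d=\sum d_i$. We write $|\theta|$ for the Euclidean norm of the coefficients of the $P_i$; volume and "almost every" refer to Lebesgue measure on $V$. The polynomials of degree at most $r$ correspond to $q=1$, $z_1=1$, $d_1=r+1$.

The space $V$ is known. The trend $\theta\in V$ and the regression function $M$ are unknown. As in [3], we assume that

$$M(0)=0,\qquad 0<K_0\le M(x)/x\le K_1\quad (x\ne0), \tag{2}$$

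and that the observation $y_n$, taken at the point $x_n$, satisfies

$$E[y_n\mid y_1,\dots,y_{n-1}]=M(x_n-\theta_n),\qquad \operatorname{Var}[y_n\mid y_1,\dots,y_{n-1}]\le\sigma^2. \tag{3}$$

The bound $K_0$ is supposed known. By the *normal case* we mean $y_n=x_n-\theta_n+\xi_n$, with independent $N(0,\sigma^2)$ errors $\xi_n$ and $\sigma>0$.

A *procedure* consists of a fixed initial state $s_1$ and Borel maps $\varphi_n,\psi_n$, acting by

$$x_n=\varphi_n(s_n),\qquad s_{n+1}=\psi_n(s_n,y_n). \tag{4}$$

It has $N_n$ *states* if $s_n$ ranges over a set of at most $N_n$ elements. It has $m$ *registers* if $s_n\in\mathbb R^m$.

A procedure with $m$ registers is *affine* if $\varphi_n$ and $\psi_n(\cdot,y)$ are affine for all $n,y$. The dependence on $y$ is arbitrary, so truncated and sign-type corrections are included.

It is *piecewise rational* if there is a number $B$ with the following property. For all $n,y$, the space $\mathbb R^m$ splits into at most $B$ sets, on each of which $\varphi_n$ and the coordinates of $\psi_n(\cdot,y)$ are quotients of polynomials of degree at most $B$, with nonvanishing denominators. This covers every recursion that uses a bounded number of arithmetic operations and comparisons per step, with arbitrary time-dependent constants.

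All the results are expressed by the $d$ numbers

$$\rho_{ij}=2-\frac{2d_i}{2j+1},\qquad 1\le i\le q,\quad 0\le j<d_i. \tag{5}$$

These are less than 1. Arrange them, with repetitions, as $\rho(0)\le\dots\le\rho(d-1)$, and put $\rho(m)=1$ for $m\ge d$. Further, put

$$m^*=\sum_i\lceil d_i/2\rceil,\qquad Q=\sum_{i,j}\max(d_i-1-2j,\,0)=\sum_i\lfloor d_i^2/4\rfloor. \tag{6}$$

Exactly $m^*$ of the $\rho_{ij}$ are nonpositive. Hence $\rho(m)>0$ if and only if $m\ge m^*$.

The next lemma is used throughout. Define $T_{n,L}:V\to\mathbb R^L$ by $T_{n,L}f=(f(n),\dots,f(n+L-1))$.

**Lemma 1.** *Expand $f\in V$ at $n$ as $f(n+k)=\sum_{i,j}c_{ij}z_i^kk^j$. For $L\ge d$, uniformly in $f$,*

$$\sum_{k=0}^{L-1}f(n+k)^2\ \asymp\ \sum_{k=1}^{L}f(n-k)^2\ \asymp\ \sum_{i,j}|c_{ij}|^2L^{2j+1}. \tag{7}$$

*For $d\le L\le n$, the singular values of $T_{n,L}$ can be labelled $\tau_{ij}$ so that*

$$\tau_{ij}\asymp L^{j+1/2}\,n^{d_i-1-2j}=(L/n^{\rho_{ij}})^{j+1/2}. \tag{8}$$

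**Proof.** Consider the Gram matrix of the functions $z_i^k(k/L)^j$ under the uniform distribution on $\{0,\dots,L-1\}$. It is positive definite for each $L\ge d$, since a nonzero solution of the linear recurrence of order $d$ with roots $z_i$ cannot vanish at $d$ consecutive points. By partial summation, it tends as $L\to\infty$ to the matrix with entries $\delta_{ii'}/(j+j'+1)$, which is positive definite too. Its eigenvalues are therefore bounded away from $0$ and $\infty$. The same argument applies on $\{-L,\dots,-1\}$, and (7) follows.

Complexification does not change singular values, and $|c_{ij}|=|P_i^{(j)}(n)|/j!$. By (7) and the minimax principle, the singular values of $T_{n,L}$ are within constant factors of those of the block diagonal matrix with blocks
$$W_i=\Big(L^{j+1/2}\tbinom lj n^{l-j}\Big)_{0\le j,\,l<d_i}.$$
The product of the $p$ largest singular values of $W_i$ is the norm of its $p$th compound matrix. It thus has the order of the largest $p\times p$ minor. The minor with rows $J$ and columns $\Lambda$ equals
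$$L^{p/2}\,(L/n)^{\sum_{j\in J}j}\;n^{\sum_{l\in\Lambda}l}\;\det\Big(\tbinom lj\Big)_{j\in J,\,l\in\Lambda}.$$
As $L\le n$, the factor before the determinant is greatest for the first $p$ rows and the last $p$ columns. For this choice the determinant is a nonzero multiple of a Vandermonde determinant. So the product has the order of $\prod_{j<p}L^{j+1/2}n^{d_i-1-2j}$. Dividing consecutive products gives (8). ∎

**3. The method with reduced memory.** Fix $0<\rho\le1$, and let $m_i$ be the number of indices $j$ with $\rho_{ij}<\rho$. Then $1\le m_i\le d_i$, and $\rho_{i,m_i}\ge\rho$ unless $m_i=d_i$. Let $U\subset V$ consist of the sequences (1) in which each $P_i$ contains only the $m_i$ *highest* powers $n^{d_i-m_i},\dots,n^{d_i-1}$.

Choose numbers $\lambda_n$ such that

$$\lambda_1=1,\qquad \lambda_n\downarrow0,\qquad n\lambda_n\ \text{is nondecreasing},\qquad \lambda_n\ge n^{-\rho}. \tag{9}$$

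Put $w_{kn}=\prod_{l=k+1}^n(1-\lambda_l)$ and

$$\|f\|_n^2=\sum_{k=1}^n w_{kn}|f(k)|^2=(1-\lambda_n)\|f\|_{n-1}^2+|f(n)|^2. \tag{10}$$

From some $n_0$ on, this is a Euclidean norm on $V$. For $n\ge n_0$, define $g_n\in U$ by $\langle g_n,f\rangle_n=f(n)$ for all $f\in U$. Take $a\ge1/K_0$, set $u_n=0$ for $n\le n_0$, and define

$$x_n=u_n(n),\qquad u_{n+1}=u_n-a\,y_n\,g_n\quad(n\ge n_0). \tag{11}$$

The $g_n$ do not depend on the observations. The state is $u_n\in U$, so (11) is a linear recursion with $\sum m_i$ registers.

In words, we fit only the high powers of the trend, and forget the past at the rate $\lambda_n$. The omitted low powers are never estimated, even though they may tend to infinity. Over the last $1/\lambda_n$ instants, they are imitated by small changes in the coefficients of the high powers.

**Theorem 1.** *Under (2), (3) and (9), the scheme (11) satisfies $E[(x_n-\theta_n)^2]=O(\lambda_n)$ for every $\theta\in V$. Consequently, for every $m\ge m^*$ there is a linear procedure with $m$ registers such that*

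$$E[(x_n-\theta_n)^2]=O(n^{-\rho(m)})\quad\textit{for every }\theta\in V. \tag{12}$$

**Proof.** We begin with two properties of the norm. Since $w_{kn}\le(1-\lambda_n)^{n-k}$, for each integer $p\ge0$ we have

$$\sum_{k=1}^n w_{kn}(n+1-k)^p\le p!\,\lambda_n^{-p-1}. \tag{13}$$

Next, let $L=\lfloor1/(4\lambda_n)\rfloor$. By (9), $L\le n/4$, and $\lambda_l\le2\lambda_n$ for $n-L<l\le n$. Hence $w_{kn}\ge\frac12$ for $n-L<k\le n$. Expanding $f$ at $n+1$ and using (7), we get $\|f\|_n^2\ge\kappa L\sum|c_{ij}|^2$ for large $n$. Therefore

$$f(n)^2+f(n+1)^2\le K\lambda_n\|f\|_n^2\qquad(f\in V). \tag{14}$$

In particular, $h_n=g_n(n)=\|g_n\|_n^2$ satisfies $h_n\le K\lambda_n$.

We now construct $t_n\in U$ such that

$$t_n(n)=\theta_n,\qquad |t_n|\le K|\theta|,\qquad \|t_{n+1}-t_n\|_n\le K|\theta|\lambda_n. \tag{15}$$

It suffices to treat each term $z_i^kk^l$ of (1) separately. Conjugate terms will receive conjugate approximations, so that $t_n$ will be real. If $l\ge d_i-m_i$, we leave the term unchanged.

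Otherwise put $p=m_i<d_i$ and write $k^l=k^{d_i-p}\chi(k)$, where $\chi(x)=x^{-\beta}$ and $\beta\ge1$. Let
$$G_x(k)=\sum_{j<p}\chi^{(j)}(x)\,(k-x)^j/j!,$$
and replace the term by $z_i^kk^{d_i-p}G_n(k)$. This contains only the permitted powers and is exact at $k=n$. Its coefficients are bounded, because $n^j|\chi^{(j)}(n)|\le K$. Moreover,
$$\partial G_x(k)/\partial x=\chi^{(p)}(x)\,(k-x)^{p-1}/(p-1)!,$$
and $|\chi^{(p)}(x)|\le Kn^{-p-1}$ on $[n,n+1]$. So, for $1\le k\le n$, the approximations at the times $n+1$ and $n$ differ by at most $Kn^{d_i-1-2p}(n+1-k)^{p-1}$. By (13), the norm of their difference is at most $Kn^{d_i-1-2p}\lambda_n^{1/2-p}$. Since $\rho_{ip}\ge\rho$, condition (9) gives
$$n^{d_i-1-2p}=n^{-\rho_{ip}(p+1/2)}\le\lambda_n^{p+1/2}.$$
This proves (15).

From here on, the constants may depend on $\theta$. Put $e=u_n-t_n$, so that $e(n)=x_n-\theta_n$. By (10) and the definition of $g_n$,

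$$\|e-ay_ng_n\|_n^2=(1-\lambda_n)\|e\|_{n-1}^2+e(n)^2-2a\,y_n\,e(n)+a^2h_ny_n^2. \tag{16}$$

By (2) and (3), the conditional expectation of the last three terms is at most
$$(1-2aK_0+a^2K_1^2h_n)\,e(n)^2+a^2\sigma^2h_n.$$
The coefficient of $e(n)^2$ is negative for large $n$, as $aK_0\ge1$ and $h_n\to0$. Put $b_n=E\|u_n-t_n\|_{n-1}^2$; this is finite by induction from (2) and (3). For large $n$ we obtain

$$E\|u_n-ay_ng_n-t_n\|_n^2\le(1-\lambda_n)b_n+K\lambda_n. \tag{17}$$

By (11) and (15),

$$\|u_{n+1}-t_{n+1}\|_n\le\|u_n-ay_ng_n-t_n\|_n+K\lambda_n. \tag{18}$$

Square (18), use $(v+w)^2\le(1+\frac12\lambda_n)v^2+(1+2/\lambda_n)w^2$, and apply (17). The result is
$$b_{n+1}\le(1-\tfrac12\lambda_n)\,b_n+K\lambda_n.$$
Hence $b_{n+1}\le\max(b_n,2K)$, and $b_n$ is bounded. By (14) and (9),
$$E[(x_n-\theta_n)^2]\le K\lambda_{n-1}b_n=O(\lambda_n).$$

To obtain (12), take $\rho=\rho(m)$ and $\lambda_n=n^{-\rho}$. At most $m$ of the $\rho_{ij}$ are smaller than $\rho(m)$, so $\dim U\le m$. ∎

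**Corollary 1.** *For the polynomials of degree at most $r$, and $r/2<m\le r$, the order $n^{-2(2m-r)/(2m+1)}$ is attained with $m$ registers. With $r+1$ registers the order $n^{-1}$ is attained.*

**Proof.** Here $m^*=\lfloor r/2\rfloor+1$, and $\rho(m)=2-2(r+1)/(2m+1)$ for $m\le r$. ∎

Thus a cubic trend is followed with the orders $n^{-2/5}$, $n^{-6/7}$ and $n^{-1}$ by two, three and four registers. For $r=m=1$, the space $U$ consists of the sequences proportional to $n$, and (11) reads
$$x_{n+1}=(1+n^{-1})(x_n-ah_ny_n),\qquad h_n\asymp n^{-2/3}.$$
This is Dupač's recursion, written for the points at which the observations are taken.

**4. The impossibility of a further reduction.** We now show that neither $m^*$ nor $\rho(m)$ can be improved.

**Theorem 2.** *Consider the normal case.*

(i) *If $m<m^*$, every piecewise rational procedure with $m$ registers satisfies*
$$\limsup_{n\to\infty}E[(x_n-\theta_n)^2]>0\quad\textit{for almost every }\theta\in V.$$

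(ii) *If $m\ge m^*$, every affine procedure with $m$ registers satisfies*
$$\limsup_{n\to\infty}n^{\rho(m)}E[(x_n-\theta_n)^2]>0\quad\textit{for almost every }\theta\in V.$$

The reason is that an accurate procedure observes almost pure noise for a while. During that time it learns almost nothing, so the course of the trend must already be stored in its state.

To make this precise, fix $n$ and $L$, and write $T=T_{n,L}$. For $y\in\mathbb R^L$, let $S(y)$ be the set of all paths $(x_n,\dots,x_{n+L-1})$ that (4) produces when it is started at time $n$ from an arbitrary state and fed with the observations $y$.

**Lemma 2.** *In the normal case, let $F\subset V$ be a Borel set of finite positive volume, and let $0<\delta\le\sigma$. Suppose that*

$$\sum_{k=n}^{n+L-1}E[(x_k-\theta_k)^2]\le\delta^2/4\quad\textit{for all }\theta\in F. \tag{19}$$

*Then, for some $y$, the set of $\theta\in F$ with $\operatorname{dist}(T\theta,S(y))<\delta$ has at least half the volume of $F$.*

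**Proof.** Let $P_\theta$ be the law of $(y_n,\dots,y_{n+L-1})$, and let $P^0$ be the law of $L$ independent $N(0,\sigma^2)$ variables. By the chain rule conditionally on $s_n$, and by convexity, the Kullback–Leibler divergence of $P_\theta$ from $P^0$ is at most
$$\frac1{2\sigma^2}\sum_{k=n}^{n+L-1}E[(x_k-\theta_k)^2]\le\frac18.$$
By Pinsker's inequality, the two laws differ by at most $\frac14$ on every event.

The actual path belongs to $S(y_n,\dots,y_{n+L-1})$. By (19) and Markov's inequality, the event $\operatorname{dist}(T\theta,S(y))<\delta$ thus has $P_\theta$-probability at least $\frac34$, and hence $P^0$-probability at least $\frac12$. The set of such pairs $(\theta,y)$ is a projection of a Borel set, and so is universally measurable. Integration over $\theta\in F$ and Fubini's theorem give the assertion. ∎

**Proof of Theorem 2.** Put $\rho=0$ in case (i) and $\rho=\rho(m)$ in case (ii). Suppose that the assertion fails. By Egorov's theorem, there is a bounded Borel set $F$ of positive volume such that

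$$n^\rho E[(x_n-\theta_n)^2]\to0\quad\text{uniformly on }F. \tag{20}$$

Assume first that $m<d$. Take $L=d$ in case (i) and $L=\lceil n^\rho\rceil$ in case (ii). By (20), condition (19) holds for large $n$ with some $\delta=\delta_n\to0$. Let $y$ be given by Lemma 2.

In both cases at least $m+1$ of the $\rho_{ij}$ do not exceed $\rho$. By (8), $T$ has at least $m+1$ singular values not smaller than $\kappa$. Let $\Pi\theta\in\mathbb R^{m+1}$ be the coordinates of $\theta$ along the corresponding right singular vectors. There is a linear map $R:\mathbb R^L\to\mathbb R^{m+1}$, of norm at most $1/\kappa$, with $RT=\Pi$. Hence

$$\operatorname{dist}(\Pi\theta,\,RS(y))<\delta_n/\kappa\quad\text{on at least half of }F. \tag{21}$$

We claim that $RS(y)$ lies in the zero set of a nonzero polynomial $H_n$ whose degree is bounded independently of $n$. In case (ii), $RS(y)$ is an affine image of $\mathbb R^m$, and so lies in a hyperplane.

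In case (i), only $d$ steps of the recursion are composed. Therefore $RS(y)$ is the union of a bounded number of images of subsets of $\mathbb R^m$ under maps $(A_0/A,\dots,A_m/A)$. Here $A,A_0,\dots,A_m$ are polynomials of degree at most some fixed $B'$, and $A$ does not vanish on the subset concerned. For one such map, consider the linear operator
$$H\mapsto A^\Delta\,H(A_0/A,\dots,A_m/A).$$
It sends the polynomials of degree at most $\Delta$ in $m+1$ variables to polynomials of degree at most $B'\Delta$ in $m$ variables. The dimensions of these two spaces are $\binom{\Delta+m+1}{m+1}$ and $\binom{B'\Delta+m}{m}$. For a sufficiently large fixed $\Delta$ the first is greater, so the operator has a nonzero kernel. Multiplying together one element from each kernel proves the claim.

Normalize the coefficient vector of $H_n$ to length one. The gradients of the $H_n$ are then uniformly bounded on bounded sets, and (21) gives $|H_n(\Pi\theta)|\le K\delta_n$ on at least half of $F$. Since $F$ is bounded, it follows that $|H_n|\le K\delta_n$ on a subset of a fixed ball in $\mathbb R^{m+1}$ whose volume is bounded away from zero.

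Along a subsequence, $H_n$ converges uniformly on that ball to a nonzero polynomial $H$. The volume of the part of the ball where $|H|\le\epsilon$ is then bounded away from zero as $\epsilon\downarrow0$. So $H$ vanishes on a set of positive volume, which is impossible.

There remains the case $m\ge d$, $\rho=1$, in which the usual two-point argument applies to any procedure. The sequence $f(k)=\operatorname{Re}z_1^k$ belongs to $V$, is bounded by 1, and satisfies $f(n)\ge\frac12$ for infinitely many $n$. Take such an $n$, sufficiently large. By Steinhaus' theorem on difference sets, $F$ contains two trends $\theta$ and $\theta'=\theta+\sigma n^{-1/2}f$. The corresponding laws of $(y_1,\dots,y_{n-1})$ have divergence at most $\frac12$, and so differ by at most $\frac12$ on every event. But by (20), the event $|x_n-\theta_n|<\frac14\sigma n^{-1/2}$ has probability tending to 1 under $\theta$ and to 0 under $\theta'$. This is a contradiction. ∎

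**5. Procedures with finitely many states.** Some restriction on the maps (4) is indispensable in Theorem 2, since a Borel isomorphism packs $d$ registers into one. When states are counted instead of registers, no restriction is needed.

**Theorem 3.** *Let $N_n$ be positive integers, and let $Q$ be given by (6).*

(i) *If $N_n/n^Q\to\infty$, there is a procedure with $N_n$ states for which $E[(x_n-\theta_n)^2]\to0$ for every $\theta\in V$, whenever (2) and (3) hold.*

(ii) *If $\liminf N_n/n^Q<\infty$, then in the normal case every procedure with $N_n$ states satisfies $\limsup E[(x_n-\theta_n)^2]>0$ for almost every $\theta\in V$.*

**Proof.** Take $T=T_{n,d}$. By (8), its singular values have the orders $n^{d_i-1-2j}$. In particular, the product of the $m^*$ largest has the order $n^Q$.

If the conclusion of (ii) fails, we again have (20) with $\rho=0$, and Lemma 2 applies with $L=d$ and $\delta_n\to0$. The set $S(y)$ has at most $N_n$ points. For each point $v$, the trends $\theta\in F$ with $|T\theta-v|<\delta_n$ lie in a rectangular box. This box has $m^*$ sides of lengths $2\delta_n/\tau_{ij}$, corresponding to the largest singular values, and its other sides are bounded. Hence
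$$\tfrac12\operatorname{vol}F\le KN_n\,\delta_n^{m^*}\,n^{-Q}$$
for all large $n$. As $m^*\ge1$, this forces $N_n/n^Q\to\infty$, and (ii) is proved.

For (i) we round the scheme (11). Put $\rho=\rho(m^*)$, $p=d(d+2)$, and
$$\epsilon_n=\min\big\{1,\ \max\big(n^{-\rho},\,(n^Q/N_{n+1})^{1/(p+1)}\big)\big\},\qquad \lambda_n=\sup_{k\ge1}\ \epsilon_k\min(1,k/n).$$
Then $\epsilon_1=1$, $\epsilon_n\to0$ and $\lambda_n\ge\epsilon_n$. It follows that (9) holds, and that for large $n$

$$\lambda_n^{-p}\,n^Q\le\lambda_nN_{n+1}. \tag{22}$$

Let $C_n=\{u\in U:|u|\le1/\lambda_n\}$. Let $Z_n$ be a maximal subset of $C_n$ whose points have mutual distances at least $\lambda_n$ in the norm $\|\cdot\|_n$. We estimate its size.

By (7), $|f(k)|\le K(n+1-k)^{d-1}|Tf|$ for $f\in V$ and $k\le n$. With (13), this gives $\|f\|_n\le K\lambda_n^{-d}|Tf|$. The points of $TZ_n$ thus have mutual distances at least $\kappa\lambda_n^{d+1}$. They lie in a box in $\mathbb R^d$ with sides at most $K\lambda_n^{-1}n^{d_i-1-2j}$. Comparing volumes, we find
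$$\#Z_n\le K\prod_{i,j}\big(1+\lambda_n^{-d-2}\,n^{d_i-1-2j}\big)\le K\lambda_n^{-p}\,n^Q.$$
By (22), we can enlarge $n_0$, independently of $\theta$ and $M$, so that $\#Z_n\le N_{n+1}$ for $n\ge n_0$.

Keep $x_n=u_n(n)$, and $u_n=0$ for $n\le n_0$. For $n\ge n_0$, project $u_n-ay_ng_n$ onto the convex set $C_n$ in the norm $\|\cdot\|_n$. Let $u_{n+1}$ be a point of $Z_n$ nearest to the projection, ties being broken in a fixed order. This procedure has $N_n$ states.

For each $\theta$, (15) shows that $t_n\in C_n$ for large $n$. The projection then does not increase the distance to $t_n$, and the rounding adds at most $\lambda_n$. So (18) remains valid, while (17) is unaffected. The rest of the proof of Theorem 1 gives $E[(x_n-\theta_n)^2]=O(\lambda_n)\to0$. ∎

For polynomials of degree at most $r$, the memory required is therefore $\lfloor(r+1)^2/4\rfloor\log_2n$ bits, plus any quantity tending to infinity. Storing the coefficient of each $n^j$ separately, to accuracy $n^{-j}$, would take about $\frac12r(r+1)\log_2n$ bits. For large $r$ this is nearly twice as many.

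**6. The multidimensional case; the role of the errors.** Let $x_n,y_n,\theta_n\in\mathbb R^\nu$, each coordinate of $\theta$ belonging to $V$. Replace (2) by
$$\langle M(x),x\rangle\ge K_0|x|^2,\qquad |M(x)|\le K_1|x|.$$
In (3), let $\sigma^2$ bound the trace of the conditional covariance. In the normal case, let the coordinates of the errors be independent $N(0,\sigma^2)$ variables.

Theorems 1–3 then hold with $m^*$, $Q$ and $\rho(m)$ replaced by $\nu m^*$, $\nu Q$ and $\rho(\lfloor m/\nu\rfloor)$. Indeed, apply (11) to each coordinate and sum (16) over the coordinates; the same bound for the conditional expectation results. In Sections 4 and 5, $T$ becomes a direct sum of $\nu$ copies of itself, so that each singular value is repeated $\nu$ times. The exponent $p$ in Section 5 becomes $\nu d(d+2)$, and the two-point argument is applied to one coordinate. The other steps are unchanged.

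Theorem 2 depends on the presence of errors. Return to one dimension, let $M(x)=x$ and $\sigma=0$, and put
$$\zeta_n=\theta_n+2^{-n}\theta_{n+1}+2^{-n}2^{-n-1}\theta_{n+2}+\cdots.$$
Then $\zeta_n-\theta_n=2^{-n}\zeta_{n+1}\to0$. Being a linear functional on $V$, the number $\zeta_{d+1}$ is a linear combination of $\theta_1,\dots,\theta_d$. A single register can accumulate it from $d$ observations taken at $x=0$. From then on, the rule $x_{n+1}=2^ny_n$ gives $x_n=\zeta_n$. Without errors, therefore, one linear register follows every trend in $V$.

Two questions are not settled here. One is the best exponent for piecewise rational procedures with $m^*\le m<d$ registers. The other is the exact number of states needed for a prescribed positive exponent.
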